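# Minimax Accuracy of Cyclic and Randomized Linear Observation in the Parameter Tracking Problem with a Symmetric Convex Drift Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider tracking a $d$-dimensional parameter whose increments lie in a given symmetric convex body, when each of $s\le d$ sensors makes one linear measurement per step. The inputs are unrestricted, and the trajectory and the bounded disturbances are fixed in advance. For every drift set and every error norm, we find the minimax error of randomized observers up to powers of $\ln d$. It is determined by the covering numbers of the drift set and is attained, to this accuracy, by a periodic schedule with randomly drawn inputs. Up to logarithms, deterministic observers lose a factor of at most $\sqrt d$. When drift and error are measured in the same norm, the randomized error is always of order $d/s$ up to logarithms. In contrast, for large $d$ and $s\le d/4$ there are polyhedral norms in which every deterministic observer has error at least of order $d^{3/2}/(s\sqrt{\ln d})$, even without noise.

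*Keywords*: parameter tracking, cyclic approach, randomization at the input, minimax estimation, sensor network, covering numbers

## 1. INTRODUCTION

Many monitoring systems have far more changing parameters than they can measure at one time. This is typical of sensor networks that follow a large group of objects, of power grids, and of communication networks. Measurements then have to be spread over time, and the early ones become outdated while the later ones are being collected. The designer needs to know what accuracy remains possible and what should be measured to reach it.

The cyclic approach divides the parameter vector into blocks and treats them in turn [1, 2]. Granichin and Erofeeva [3] combined it with the randomized tracking algorithm of [4] and obtained an upper bound on the mean squared error under bounded drift. A consensus version of the randomized algorithm was studied in [5]. These results concern particular algorithms and the Euclidean norm. They do not show whether a cycle is a good way to spend the measurements or how much the randomization contributes. The rational use of sensor resources is named in [3] as a subject for further work.

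Matching upper and lower bounds are known for several nonstationary problems in which drift is balanced against observation noise [6, 7]. Sensor schedules for Gaussian drift were studied in [8], recovery of sequences with sparse increments in [9], and tracking over a channel of limited rate in [10]. For a parameter that does not move, Mathé [11] and Heinrich [12] showed that random linear measurements can be much more efficient than deterministic ones; see [13] for general comparisons. We know of no result that gives the tracking error for an arbitrary drift set and an arbitrary error norm.

In this work we obtain such a result for linear measurements, up to logarithmic factors. It shows that $s$ random measurements per step are, up to these factors, at least as useful as $s$ bits per step sent by a coder that sees the whole trajectory. It also shows that adaptive choice of inputs gains at most logarithmic factors over a randomly drawn periodic schedule. We then exhibit an effect that has no static counterpart: merely because measurements are taken at different times, every deterministic schedule may lose a factor of almost $\sqrt d$.

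Several ideas are borrowed. Nonlinear Euclidean recovery followed by a Gaussian linear correction, and lower bounds by Gaussian priors, come from the static theory [11, 12]. Lemma 1 adapts the symmetrization proof of the $M^*$ bound [14]. Lemma 3 extends to a pair of norms the argument behind the $MM^*$ estimate of Figiel, Tomczak-Jaegermann, and Pisier [15, 16]. The use of random polytopes follows Gluskin [17] and Szarek [18], and a related amplification of errors by nearly orthogonal vectors appears in [19].

Section 2 states the problem, describes the algorithm, and gives the two-sided bounds. Section 3 deals with deterministic schedules. Section 4 applies the results to a group of moving objects, and Section 5 lists the remaining questions. All proofs are collected in the Appendix.

## 2. TRACKING WITH RANDOMIZATION AT THE INPUT

### 2.1. Problem Setting

Let $|\cdot|$ be the Euclidean norm in $\mathbb R^d$. The error is measured in an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The *drift set* $B\subset\mathbb R^d$ is compact, convex, symmetric about zero, and has nonempty interior. We write $\|\cdot\|_B$ for the norm with unit ball $B$, and $h(x)=\max_{\eta\in B}\langle x,\eta\rangle$ for its dual. The letters $c,C$ denote positive absolute constants, and $\lambda=\ln(2d)$.

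At each step $t=1,2,\dots$ the observer chooses inputs $x_t^1,\dots,x_t^s\in\mathbb R^d$, where $1\le s\le d$, and receives

$$y_t^i=\langle x_t^i,\theta_t\rangle+v_t^i,\qquad i=1,\dots,s.\tag{1}$$

We make the following *assumptions*.

1. *The drift is bounded: $\theta_0=0$ and $\theta_t-\theta_{t-1}\in B$.*
2. *The disturbances satisfy $|v_t^i|\le\sigma$ with a known $\sigma\ge0$. The sequences $\{\theta_t\}$ and $\{v_t^i\}$ are otherwise arbitrary, but are fixed before the observer randomizes.*
3. *The inputs $x_t^i$ and the estimate $\widehat\theta_t$ are measurable functions of the readings obtained before step $t$ and of the observer's own randomization. The size of the inputs is not restricted.*

**Definition.** The error of an observer is the supremum of $(\mathrm E\|\widehat\theta_t-\theta_t\|^2)^{1/2}$ over $t\ge1$ and over all admissible trajectories and disturbances. Its infimum over all observers is denoted by $R_{\rm ran}$, and its infimum over deterministic observers by $R_{\rm det}$.

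Let $g$ be a standard Gaussian vector in $\mathbb R^d$. The answer is expressed through the two quantities

$$\rho=\max_{\eta\in B}\|\eta\|,\qquad 
\Lambda=\min_{U^{\rm T}V=I}\big(\mathrm E\,h(Ug)^2\big)^{1/2}\big(\mathrm E\|Vg\|^2\big)^{1/2},\tag{2}$$

where $U$ and $V$ are $d\times d$ matrices. The minimum exists because both factors are matrix norms and can be equalized by scaling. The first factor in $\Lambda$ measures how strongly the drift affects a reading with input $Ug$. The second measures the cost of the resulting noise in the estimate.

### 2.2. Observation of a Group of Objects

Suppose that $\theta_t$ lists the coordinates of many objects. Individual speed limits give a box $B$, while a limit on the total speed gives an $\ell_1$ ball. The $\ell_2$ norm measures the aggregate error, and the $\ell_\infty$ norm measures the error in the worst coordinate.

Model (1) also covers noisy values of the quadratic risk used for this example in [3]. Indeed, if $y=\frac12|x-\theta_t|^2+v$, then

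$$\tfrac12|x|^2-y=\langle x,\theta_t\rangle-\big(\tfrac12|\theta_t|^2+v\big).$$

When the objects stay in a known bounded region, the term in parentheses satisfies assumption 2. Our upper bounds therefore apply to such observations.

### 2.3. A Cyclic Algorithm with Several Cycle Lengths

Take $U,V$ attaining the minimum in (2), and use $U^{\rm T}\theta$ as the new parameter. We may then assume that $U=V=I$, so that

$$\Lambda=ww',\qquad w=(\mathrm E\,h(g)^2)^{1/2},\qquad w'=(\mathrm E\|g\|^2)^{1/2}.$$

Put

$$k=2\lceil\log_2(144d)\rceil+2,\qquad L=\lceil k/s\rceil,\qquad m=\max\{1,\lfloor s/k\rfloor\},\qquad \omega=Lw/\sqrt m .$$

Let $n_j=m2^j$, and let $J$ be the least integer with $n_J\ge144d$. Time is divided into *frames* of $L$ steps, with frame $r$ ending at time $Lr$.

**Algorithm.**

1. *Initialization.* For each level $j=0,\dots,J$, form two lists of $n_j$ vectors. The first list, $\{a_{j,i}\}$, is nonrandom and is supplied by Lemma 1 of the Appendix. The second list, $\{g_{j,i}\}$, consists of independent standard Gaussian vectors drawn once. Choose $\beta>0$ with $\beta\ge\sigma/\omega$.

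2. *Observation.* Give each list $m$ sensors at one fixed step of every frame. This is possible because there are at most $k$ lists, $km\le Ls$, and $m>1$ only if $L=1$. Run through each list cyclically, $m$ vectors per frame, so that a vector of level $j$ recurs every $L2^j$ steps. Multiply the inputs by $\beta$ and divide the readings by $\beta$. For $t\le0$, take the readings and $\theta_t$ to be zero.

3. *Estimation after frame $r$.*

   a. On the last $2^{J+1}$ frames, find the trajectory $\widetilde\theta$ of least Euclidean norm that has increments in $B$ and agrees to within $\omega$ with all readings of the nonrandom lists. The constraints are convex, and the true trajectory satisfies them.

   b. If $g_{j,i}$ was applied at time $t$, let $e_{j,i}(t)$ be its reading minus $\langle g_{j,i},\widetilde\theta_t\rangle$. Let $t_{j,i}\le Lr$ be the last time it was applied. Compute

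$$Z_j=\frac1{n_j}\sum_i g_{j,i}\big[e_{j,i}(t_{j,i})-e_{j,i}(t_{j,i}-L2^j)\big]\quad(j<J),\qquad Z_J=\frac1{n_J}\sum_i g_{J,i}\,e_{J,i}(t_{J,i}).$$

   c. For $Lr<t\le L(r+1)$, output

$$\widehat\theta_t=\widetilde\theta_{Lr}+Z_J+\frac12\sum_{j<J}Z_j .\tag{3}$$

The estimate uses a finite window. The initial condition in assumption 1 is therefore irrelevant to the algorithm after the first $2^{J+1}$ frames.

### 2.4. Two-Sided Bounds on the Mean Squared Error

**Theorem 1.** *Under assumptions 1–3, for every drift set, every error norm, and every $1\le s\le d$,*

$$\max\Big\{\rho,\ \frac{c\,\Lambda}{s\lambda^4}\Big\}\le R_{\rm ran}\le\rho+\frac{C\lambda^2\Lambda}{s}.\tag{4}$$

*The algorithm of Section 2.3 satisfies the upper bound. The lower bound holds already for $\sigma=0$.*

The quantity $\Lambda$ has a simpler description. Let $\varepsilon_n$ be the least radius of $2^n$ balls in the norm $\|\cdot\|$ that cover $B$, and put

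$$H=\sup_{n\ge1}n\,\varepsilon_n .$$

**Theorem 2.** *For every drift set and every error norm, $c\Lambda/\lambda^4\le H\le C\Lambda$. Hence, under assumptions 1–3, $R_{\rm ran}$ equals $\rho+H/s$ up to a factor $C\lambda^6$.*

To interpret $H$, replace the sensors by a deterministic coder that sees the trajectory and sends $s$ bits per step. On the trajectories $\theta_t=t\eta$, $\eta\in B$, the estimate at time $T+1$ takes at most $2^{sT}$ values. Its worst-case error is then at least $(T+1)\varepsilon_{sT}$. Taking $T=\lfloor n/s\rfloor$ shows that no such code has error below $H/s$, and none has error below $\rho$. The algorithm reaches this limit up to logarithms, using inputs that do not depend on the trajectory at all.

## 3. DETERMINISTIC OBSERVATION SCHEDULES

### 3.1. The Largest Possible Gain from Randomization

Dropping the corrections $Z_j$ from (3) gives a deterministic observer.

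**Theorem 3.** *Under assumptions 1–3,*

$$R_{\rm det}\le\rho+C\sqrt d\,\lambda\Lambda/s\le C\sqrt d\,\lambda^5R_{\rm ran}.$$

### 3.2. Drift and Error Measured in the Same Norm

Now let $\|\cdot\|=\|\cdot\|_B$. Any $d$ independent simultaneous measurements determine a vector exactly, and collecting $d$ measurements takes about $d/s$ steps. One therefore expects an error of order $d/s$.

The natural candidate for attaining it is *cyclic polling*. Choose a basis, divide the coordinates into $\lceil d/s\rceil$ blocks, measure the blocks in turn, and keep the latest value of each coordinate. The next theorem shows that the expectation is correct for randomized observers but can fail for all deterministic ones.

**Theorem 4.** *Let assumptions 1–3 hold and let $\|\cdot\|=\|\cdot\|_B$.*

(a) *For every $B$,*

$$\frac{c\,d}{s\lambda}\le R_{\rm ran}\le\frac{C\lambda^3d}{s},\qquad R_{\rm det}\le\lceil d/s\rceil\sqrt d .$$

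*For $\sigma=0$, cyclic polling in a suitable basis satisfies the last bound.*

(b) *Let $d$ exceed an absolute constant, let $s\le d/4$, and let $N=d^3$. Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere, and put $\|\theta\|=\max_i|\langle u_i,\theta\rangle|$. With probability at least $1-2d^{-d^2}$, this norm satisfies*

$$R_{\rm det}\ge\frac{c\,d^{3/2}}{s\sqrt{\ln d}},$$

*even for $\sigma=0$.*

Part (b) describes a network with $d$ degrees of freedom and $N$ generic outputs. Each output changes by at most one per step, and all of them must be estimated. The observer knows the vectors $u_i$, may measure any linear combinations, and may choose them adaptively. If it is deterministic, it still cannot improve the guarantee of cyclic polling by more than a factor of order $\sqrt{\ln d}$.

For $s=\lfloor d/4\rfloor$, the deterministic error is at least $c\sqrt{d/\ln d}$, while the randomized error is at most $C\ln^3d$. In particular, the factor $\sqrt d$ in Theorem 3 is sharp up to logarithms.

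## 4. EXAMPLES

We return to the group of objects from Section 2.2.

**Corollary.** *Let assumptions 1–3 hold with $s=1$. Let $B$ be the unit ball of $\ell_p$, let the error be measured in $\ell_q$, where $1\le p,q\le\infty$, and put $\gamma=1-1/p+1/q$. Then*

$$c\,d^\gamma/\lambda\le R_{\rm ran}\le C\lambda^3d^\gamma .$$

*Any observer that measures only individual coordinates, even adaptively and at random, has error at least $d/4$. For $\sigma=0$, cyclic polling of the coordinates has error at most $d^{\max\{1,\gamma\}}$.*

Thus cyclic polling is optimal up to a logarithm when $q\le p$, and it loses a power of $d$ when $q>p$. The table gives the orders of the errors with logarithms omitted.

| Drift | Error | Polling of coordinates | Best observer |
|---|---|---|---|
| $\ell_\infty$ | $\ell_2$ | $d^{3/2}$ | $d^{3/2}$ |
| $\ell_2$ | $\ell_2$ | $d$ | $d$ |
| $\ell_2$ | $\ell_\infty$ | $d$ | $d^{1/2}$ |
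| $\ell_1$ | $\ell_2$ | $d$ | $d^{1/2}$ |
| $\ell_1$ | $\ell_\infty$ | $d$ | $1$ |

The second row supports the cyclic approach in the Euclidean setting of [3]. The last row shows its limits. If the total speed of all coordinates is at most one, a single scalar measurement per step keeps the root mean square of the largest coordinate error below $C\ln^3(2d)$.

## 5. CONCLUSION

For linear measurements with unrestricted inputs, we have determined the minimax error of randomized tracking, up to logarithmic factors, for all symmetric convex drift sets and all error norms. A periodic schedule with randomly drawn inputs attains it. The largest possible gain from randomization is $\sqrt d$ up to logarithms, and this gain occurs even without noise and with a common norm for drift and error.

We do not know the best powers of the logarithms. The results also leave open the effects of limited input amplitude, general nonlinear functionals, and restricted communication between sensors.

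## APPENDIX

Lemmas 1 and 2 and the proof of the upper bounds use the coordinates of Section 2.3. Since $\mathrm E\langle g,x\rangle^2=|x|^2$, we have $|\eta|\le w$ for $\eta\in B$, and $|x|\le w'$ whenever $\|x\|_*\le1$. Consequently,

$$|\eta|\le w\|\eta\|_B,\qquad \|z\|\le w'|z|,\qquad \rho\le\Lambda.\tag{A.1}$$

For a sequence $\zeta=(\zeta_1,\dots,\zeta_n)$, put $\operatorname{var}\zeta=\sum_{i=1}^n\|\zeta_i-\zeta_{i-1}\|_B$, where $\zeta_0=0$.

**Lemma 1.** *For every $n$ there exist $a_1,\dots,a_n\in\mathbb R^d$ such that, for all $\mu,\zeta_1,\dots,\zeta_n\in\mathbb R^d$,*

$$\sqrt{2/\pi}\sum_i|\mu+\zeta_i|\le\sum_i|\langle a_i,\mu+\zeta_i\rangle|+6\sqrt n\,\big(\sqrt d\,|\mu|+w\operatorname{var}\zeta\big).$$

**Proof.** Let $g_1,\dots,g_n$ be independent standard Gaussian vectors. Take all suprema over the set $\sqrt d|\mu|+w\operatorname{var}\zeta\le1$. We have $\mathrm E|\langle g_i,z\rangle|=\sqrt{2/\pi}\,|z|$. Symmetrization and the contraction principle [20, Chapters 4 and 6] give

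$$\mathrm E\sup\sum_i\Big(\sqrt{2/\pi}\,|\mu+\zeta_i|-|\langle g_i,\mu+\zeta_i\rangle|\Big)\le2\,\mathrm E\sup\sum_i\langle g_i,\mu+\zeta_i\rangle .$$

Put $G_i=g_i+\dots+g_n$. The last sum equals $\langle G_1,\mu\rangle+\sum_i\langle G_i,\zeta_i-\zeta_{i-1}\rangle$, so it is at most

$$|G_1|/\sqrt d+\max_ih(G_i)/w.$$

By Doob's inequality, the expectation of this expression is at most $\sqrt n+2\sqrt n$. Hence the supremum on the left is at most $6\sqrt n$ for some realization. The lemma follows by homogeneity. ∎

**Lemma 2.** *Let $g_i$ be independent standard Gaussian vectors, and let $\zeta_i\in\mathbb R^d$ and $\nu_i\in\mathbb R$ be nonrandom. Then*

$$\Big(\mathrm E\Big\|\sum_i\big[g_i(\langle g_i,\zeta_i\rangle+\nu_i)-\zeta_i\big]\Big\|^2\Big)^{1/2}\le w'\Big[2\Big(\sum_i|\zeta_i|^2\Big)^{1/2}+\Big(\sum_i\nu_i^2\Big)^{1/2}\Big].$$

**Proof.** The vector $\sum_i\nu_ig_i$ is distributed as $(\sum_i\nu_i^2)^{1/2}g$, which accounts for the second term.

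For the first term, take independent copies $g_i'$. By Jensen's inequality we may replace $g_ig_i^{\rm T}-I$ by

$$g_ig_i^{\rm T}-g_i'g_i'^{\rm T}=f_if_i'^{\rm T}+f_i'f_i^{\rm T},$$

where $f_i=(g_i+g_i')/\sqrt2$ and $f_i'=(g_i-g_i')/\sqrt2$ are independent standard Gaussian vectors. Conditioning on the $f_i'$ gives

$$\mathrm E\Big\|\sum_if_i\langle f_i',\zeta_i\rangle\Big\|^2=w'^2\sum_i|\zeta_i|^2,$$

and the other half is treated in the same way. ∎

**Proof of the upper bound in Theorem 1 and of the first inequality in Theorem 3.** Fix the current frame $r$ and put $z=\theta-\widetilde\theta$ on the window of step 3a. This trajectory is nonrandom, because $\widetilde\theta$ uses only the nonrandom lists. Its increments lie in $2B$, and $|\langle a,z_t\rangle|\le2\omega$ whenever a vector $a$ from a nonrandom list is applied at time $t$.

Define

$$A_j(r')=2^{-j}\sum_{l=0}^{2^j-1}z_{L(r'-l)},\qquad D_j(r')=A_j(r')-A_j(r'-2^j).$$

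Since $A_j-A_{j+1}=D_j/2$, we have

$$z_{Lr'}=A_j(r')+\frac12\sum_{l<j}D_l(r'),\qquad 0\le j\le J.\tag{A.2}$$

Moving a time to the end of its frame shifts it by at most $L-1$ steps. Such shifts change a value of $z$, a difference of two values, or an average of these by a vector in $4(L-1)B$. Since $m=1$ whenever $L>1$, (A.1) shows that

$$\text{the change has Euclidean norm at most }4\omega/\sqrt m.\tag{A.3}$$

*Step 1: the preliminary estimate.* Let $r-2^J\le r'\le r$ and $j<J$, and write $n=n_j$. Let $t_i$ be the time at which $a_{j,i}$ is applied during the $2^j$ frames ending with frame $r'$. The sequence $t_1,\dots,t_n$ is nondecreasing except for at most one jump back, so $\sum_i|t_{i+1}-t_i|\le2L2^j$.

For $\zeta_i=z_{t_i}-z_{t_i-L2^j}$ we have

$$\|\zeta_1\|_B\le2L2^j,\qquad\|\zeta_{i+1}-\zeta_i\|_B\le4|t_{i+1}-t_i|.$$

Thus $\operatorname{var}\zeta\le10L2^j$. Also $|\langle a_{j,i},\zeta_i\rangle|\le4\omega$, because the same vector is applied at both times. Lemma 1 with $\mu=0$ gives

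$$\frac1n\sum_i|\zeta_i|\le C\Big(\omega+\frac{wL2^j}{\sqrt n}\Big)\le C\omega2^{j/2}.$$

By (A.3), it follows that $|D_j(r')|\le C\omega2^{j/2}$.

At level $J$, define $t_i$ in the same way and put $n=n_J$. Take $\mu=n^{-1}\sum_iz_{t_i}$ and $\zeta_i=z_{t_i}-\mu$, so that $\operatorname{var}\zeta\le6L2^J$. The number $S=n^{-1}\sum_i|z_{t_i}|$ is at least $|\mu|$. Since $n\ge144d$, Lemma 1 yields

$$\sqrt{2/\pi}\,S\le2\omega+\tfrac12S+36\,\omega2^{J/2}.$$

As $\sqrt{2/\pi}>1/2$, this and (A.3) give $|A_J(r')|\le C\omega2^{J/2}$.

Now sum the geometric series in (A.2). We obtain $|z_{Lr'}-A_j(r')|\le C\omega2^{j/2}$ for $r-2^J\le r'\le r$, and therefore

$$|z_{Lr'}|\le C\omega2^{J/2}\qquad(r-2^J\le r'\le r),\tag{A.4}$$

$$|z_{Lr'}-z_{L(r'-2^j)}|\le C\omega2^{j/2}\qquad(j<J,\ \ r-2^j<r'\le r).\tag{A.5}$$

For $Lr<t\le L(r+1)$, the drift since the end of frame $r$ satisfies

$$\|\theta_t-\theta_{Lr}\|\le L\rho\le\rho+k\Lambda/s.\tag{A.6}$$

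We also have $L/m\le2k/s$, $2^J\le288d/m$, and $k\le C\lambda$. By (A.1), (A.4), and (A.6), the estimate $\widetilde\theta_{Lr}$ has error at most $\rho+C\sqrt d\,\lambda\Lambda/s$. This is the first inequality in Theorem 3.

*Step 2: the correction.* For $j<J$,

$$Z_j=\frac1{n_j}\sum_ig_{j,i}\big(\langle g_{j,i},\zeta_i\rangle+\nu_i\big),\qquad\zeta_i=z_{t_{j,i}}-z_{t_{j,i}-L2^j},\qquad|\nu_i|\le2\omega.$$

The $\zeta_i$ and $\nu_i$ are nonrandom by assumption 2. By (A.3) and (A.5), $|\zeta_i|\le C\omega2^{j/2}$. By (A.3), the average of the $\zeta_i$ differs from $D_j(r)$ by at most $4\omega/\sqrt m$ in the Euclidean norm. Lemma 2 and (A.1) give

$$\big(\mathrm E\|Z_j-D_j(r)\|^2\big)^{1/2}\le Cw'\Big(\frac{\omega2^{j/2}}{\sqrt{n_j}}+\frac{\omega}{\sqrt m}\Big)\le\frac{C\Lambda L}{m}\le\frac{Ck\Lambda}{s}.$$

The same bound holds for $Z_J-A_J(r)$, with $\zeta_i=z_{t_{J,i}}$ and (A.4) in place of (A.5). Finally, (3) and (A.2) give

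$$\widehat\theta_t-\theta_t=(\theta_{Lr}-\theta_t)+(Z_J-A_J(r))+\frac12\sum_{j<J}(Z_j-D_j(r)).$$

There are $J+1\le k$ correction terms. Together with (A.6), this proves the upper bound in (4). ∎

For the lower bounds we use Pisier's $K$-convexity theorem in the following form [16, Chapters 2 and 3]. *Let $\|\cdot\|_Y$ be a norm on $\mathbb R^d$, and let $F$ be a $d\times d$ matrix such that*

$$\operatorname{trace}(F^{\rm T}M)\le(\mathrm E\|Mg\|_{Y^*}^2)^{1/2}$$

*for all $d\times d$ matrices $M$. Then $(\mathrm E\|Fg\|_Y^2)^{1/2}\le K$, where $K=C\lambda$.*

Call a pair of $d\times n$ matrices $\Phi,\Psi$ a *test pair of size* $\tau n^2$ if $\tau>0$ and, for a standard Gaussian $\xi\in\mathbb R^n$,

$$\mathrm E\|\Phi\xi\|_B^2\le1,\qquad\mathrm E\|\Psi\xi\|_*^2\le1,\qquad\Psi^{\rm T}\Phi=\tau I_n .$$

**Lemma 3.** *There exists a test pair of size at least $c\Lambda/\lambda^4$.*

**Proof.** Denote the two matrix norms in (2) by $N_1(U)$ and $N_2(V)$. Choose a minimizing pair with $N_1(U)=N_2(V)=\sqrt\Lambda$. This pair also minimizes $N_1+N_2$ subject to $U^{\rm T}V=I$.

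Let $F$ be a subgradient of $N_1$ at $U$. Then $\operatorname{trace}(F^{\rm T}M)\le N_1(M)$ for all $M$, with equality at $M=U$. Since $N_1(UO)=N_1(U)$ for orthogonal $O$, we get

$$\operatorname{trace}(F^{\rm T}UO)\le\operatorname{trace}(F^{\rm T}U)$$

for all such $O$. Hence $U^{\rm T}F$ is symmetric and positive semidefinite, with trace $\sqrt\Lambda$. The same holds for $V^{\rm T}G$, where $G$ is any subgradient of $N_2$ at $V$.

For a symmetric matrix $S$ and small $\epsilon>0$, the pair $U(I+\epsilon S)$, $V(I+\epsilon S)^{-1}$ is feasible. The one-sided derivative of $N_1+N_2$ at $\epsilon=0$ is therefore nonnegative:

$$\max_{F,G}\operatorname{trace}\big(S(U^{\rm T}F-V^{\rm T}G)\big)\ge0 .$$

The matrices $U^{\rm T}F-V^{\rm T}G$ form a compact convex set of symmetric matrices. By the separation theorem, this set contains zero. So there are subgradients with $U^{\rm T}F=V^{\rm T}G=W$. They satisfy $F=VW$ and $G=UW$, whence $G^{\rm T}F=W^2$. Pisier's theorem gives

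$$\mathrm E\|Fg\|_B^2\le K^2,\qquad\mathrm E\|Gg\|_*^2\le K^2.$$

Let $\alpha_1\ge\dots\ge\alpha_d\ge0$ be the eigenvalues of $W$. Their sum is $\sqrt\Lambda$, so $n\alpha_n\ge\sqrt\Lambda/(1+\ln d)$ for some $n$. Let $M$ be the $d\times n$ matrix whose $i$th column is the $i$th orthonormal eigenvector of $W$ multiplied by $\alpha_n/\alpha_i$.

Since $MM^{\rm T}\preceq I$, Jensen's inequality shows that multiplying by $M$ on the right does not increase the Gaussian second moments above. Thus $\Phi=FM/K$ and $\Psi=GM/K$ form a test pair with $\tau=\alpha_n^2/K^2$. Its size is at least $c\Lambda/\lambda^4$. ∎

**Lemma 4.** *If a test pair of size $\tau n^2$ exists, then $R_{\rm ran}\ge c\tau n^2/s$ and $H\ge c\tau n^2$.*

**Proof.** Put $T=\lfloor n/(2s)\rfloor$, take $v=0$, and let $\theta_t=\min\{t,T+1\}\,\Phi\xi/10$. This trajectory is admissible if $\|\Phi\xi\|_B\le10$.

Fix the observer's randomization. Before step $T+1$ it learns at most $n/2$ linear functionals of $\xi$, each chosen on the basis of the earlier readings. Let $Q$ be the orthogonal projection onto their common kernel, so that $\operatorname{rank}Q\ge n/2$. By induction on the number of readings, conditionally on them the vector $(I-Q)\xi$ is known and $Q\xi$ has distribution $\mathcal N(0,Q)$. Consequently, $\xi'=\xi-2Q\xi$ is also standard Gaussian and produces the same readings.

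The Paley–Zygmund inequality gives $|Q\xi|^2\ge n/8$ with probability at least $3/16$. By Chebyshev's inequality, with probability at least $3/16-3/100$ we have in addition

$$\|\Phi\xi\|_B\le10,\qquad\|\Phi\xi'\|_B\le10,\qquad\|\Psi\xi\|_*\le10 .$$

On this event both trajectories are admissible, and

$$\|\Phi Q\xi\|\ge\frac{\langle\Psi\xi,\Phi Q\xi\rangle}{10}=\frac{\tau|Q\xi|^2}{10}\ge\frac{\tau n}{80}.$$

At time $T+1>n/(2s)$, the two trajectories are at distance at least $\tau n^2/(800s)$ and receive the same estimate. Averaging the sum of their errors over $\xi$ and over the observer's randomization proves the first claim.

For the second claim, cover $B$ by $2^n$ balls of radius $\varepsilon_n$. The set $\{\xi:\Phi\xi/2\in B\}$ has Gaussian measure at least $3/4$. Hence, for one of the balls, the convex body

$$\mathcal S=\{\xi:\Phi\xi/2\text{ lies in }B\text{ and in this ball}\}$$

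has Gaussian measure at least $2^{-n-1}$. Its volume is then at least $c^n$, which is the volume of a Euclidean ball of radius of order $\sqrt n$. Fix $\xi_0\in\mathcal S$. By Urysohn's inequality [16, Chapter 1],

$$\mathrm E\sup_{\xi_1\in\mathcal S}\langle\xi_1-\xi_0,\xi\rangle\ge cn .$$

On the other hand,

$$\tau\langle\xi_1-\xi_0,\xi\rangle=\langle\Phi(\xi_1-\xi_0),\Psi\xi\rangle\le4\varepsilon_n\|\Psi\xi\|_* .$$

Therefore $\varepsilon_n\ge c\tau n$. ∎

**Completion of the proofs of Theorems 1 and 3.** The estimate $\widehat\theta_1$ uses no readings, and $\theta_1$ may equal $\eta$ or $-\eta$ for any $\eta\in B$. Thus $R_{\rm ran}\ge\rho$. Lemmas 3 and 4 give the other lower bound in (4). Together these bounds imply the second inequality in Theorem 3. ∎

**Proof of Theorem 2.** The lower bound on $H$ follows from Lemmas 3 and 4. For the upper bound, use the coordinates of Section 2.3.

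Sudakov's inequality covers $B$ by $2^n$ Euclidean balls of radius $Cw/\sqrt n$. The dual Sudakov inequality covers the Euclidean unit ball by $2^n$ balls of radius $Cw'/\sqrt n$ in the norm $\|\cdot\|$. Both are proved in [20, Section 3.3]. Hence $\varepsilon_{2n}\le C\Lambda/n$. Since $\varepsilon_n$ is nonincreasing and $\varepsilon_1\le\rho\le\Lambda$, we obtain $H\le C\Lambda$. ∎

**Proof of Theorem 4.** (a) Here $\rho=1$, and the $MM^*$ estimate [15; 16, Chapter 3] states that $\Lambda\le Cd\lambda$. Theorem 1 gives the upper bound on $R_{\rm ran}$. The matrices $\Phi=V/N_2(V)$ and $\Psi=U/N_1(U)$ form a test pair of size $d^2/\Lambda$, so Lemma 4 gives the lower bound.

Without noise, the error of cyclic polling is

$$\theta_t-\widehat\theta_t=\sum_{l=1}^{\lceil d/s\rceil}\Pi_l(\theta_{t-l+1}-\theta_{t-l}),\tag{A.7}$$

where $\Pi_l$ projects onto the blocks last measured at time $t-l$ or earlier. By John's theorem there are coordinates in which $|z|\le\|z\|_B\le\sqrt d\,|z|$. In these coordinates each term of (A.7) has norm at most $\sqrt d$. Bounded noise adds an arbitrarily small amount when the inputs are scaled up.

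(b) Put $\kappa=4\sqrt{\ln d/d}$. We first show that, with the stated probability, the following property holds.

*For every orthogonal projection $P$ of rank at least $d/2$, all but at most $4d^2$ indices $i$ admit a vector $z$ in the range of $P$ such that*

$$\langle u_i,z\rangle=1,\qquad|\langle u_l,z\rangle|\le10\kappa\quad(l\ne i).\tag{A.8}$$

Fix $P$. Call $i$ *left-bad* if $|Pu_i|^2<1/4$, or if $|\langle Pu_l,u_i\rangle|>\kappa$ for some $l<i$. Define *right-bad* in the same way with $l>i$. By concentration on the sphere [21], the conditional probability that $i$ is left-bad, given $u_1,\dots,u_{i-1}$, is at most

$$\pi_0=e^{-cd}+2Ne^{-d\kappa^2/2}=e^{-cd}+2d^{-5}.$$

For large $d$ we have $N\pi_0\le1/d$. By successive conditioning and a union bound over sets of indices, the probability of at least $2d^2$ left-bad indices is at most $(N\pi_0)^{2d^2}\le d^{-2d^2}$. Reversing the order gives the same bound for right-bad indices.

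The projections of rank at least $d/2$ contain a $d^{-1/2}$-net in the operator norm with at most $(1+2\sqrt d)^{d^2}\le d^{d^2}$ elements. Thus, with probability at least $1-2d^{-d^2}$, every element of the net has at most $4d^2$ bad indices.

Now take an arbitrary $P$ and an index $i$ that is not bad for the nearest element of the net. For large $d$,

$$\langle u_i,Pu_i\rangle\ge\tfrac14-d^{-1/2}\ge\tfrac15,\qquad|\langle u_l,Pu_i\rangle|\le\kappa+d^{-1/2}\le2\kappa\quad(l\ne i).$$

Hence $z=Pu_i/\langle u_i,Pu_i\rangle$ satisfies (A.8), which proves the property.

Consider any deterministic observer, and record the inputs it chooses when all readings are zero. Put

$$T=\lfloor d/(4s)\rfloor,\qquad M=\lfloor1/(20\kappa)\rfloor .$$

For $r=1,\dots,M$, let $P_r$ project onto the orthogonal complement of the inputs used at times $(r-1)T<t\le(r+1)T$. There are at most $d/2$ such inputs. Since $4d^2M<N$ for large $d$, a single index $i$ admits vectors $z_r$ satisfying (A.8) in the ranges of all the $P_r$.

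Set $z_0=0$ and $\theta_{rT}=rTz_r$ for $0\le r\le M$. Interpolate linearly between these times, and keep the trajectory constant after time $MT$. For $(r-1)T<t\le rT$, the vector $\theta_t$ is a combination of $z_{r-1}$ and $z_r$. Both are orthogonal to the inputs at time $t$, so all readings up to time $MT$ are indeed zero.

The increment of the trajectory on this interval is $rz_r-(r-1)z_{r-1}$. Its inner product with $u_i$ equals one. Its inner product with any other $u_l$ has absolute value at most $20M\kappa\le1$. The trajectory is therefore admissible, and so is its negative.

The observer gives the same estimate for both trajectories at time $MT$, whereas $\langle u_i,\theta_{MT}\rangle=MT$. Its error is at least

$$MT\ge\frac{c\,d^{3/2}}{s\sqrt{\ln d}} .\qquad∎$$

**Proof of the Corollary.** For every $1\le p\le\infty$,

$$(\mathrm E\|g\|_p^2)^{1/2}\le d^{1/p}(\mathrm E\|g\|_\infty^2)^{1/2}\le Cd^{1/p}\sqrt\lambda .$$

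Taking $U=V=I$ in (2) gives $\rho\le\Lambda\le Cd^\gamma\lambda$, and Theorem 1 yields the upper bound. Suitable multiples of $I$ form a test pair of size $cd^\gamma/\lambda$, and Lemma 4 yields the lower bound.

Coordinate projections map $B$ into itself. By (A.7), cyclic polling therefore has error at most $d\rho=d^{\max\{1,\gamma\}}$.

Finally, let a uniformly chosen coordinate move at unit speed with a uniformly random sign, while the others stay at zero. An observer that measures individual coordinates misses the moving one throughout the first $\lfloor d/2\rfloor$ steps with probability at least $1/2$. In that case its next estimate has error at least $d/2$ on average over the sign. Its error is thus at least $d/4$. ∎
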